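# Aggregating Transformers as Algorithms: Optimal Generalization in In-context Learning without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-context learning (ICL) lets a sequence model predict from examples placed in its prompt. Li, Ildiz, Papailiopoulos and Oymak view pretraining as choosing an algorithm from $T$ fixed tasks with $n$ examples each. For $K$-stable classes with covering number $N$, they bound the excess multitask risk by $O\big((1+K\log n)\sqrt{\log(N/\delta)/(nT)}\big)$ with probability $1-\delta$. We remove the stability assumption. Our learner reweights algorithms inside the prompt and attains $O\big(\sqrt{\log(N/\delta)/(nT)}\big)$ for every class, under arbitrary dependence within each sequence, whenever $\delta\ge e^{-\sqrt T}$. At higher confidence a second term appears. We prove that this term is necessary, which determines the minimax rate in $n,T,N,\delta$ up to absolute constants. We also find the exact rate of learners that select a single algorithm, and it can be worse by a factor of order $\sqrt n$. The upper bound has an entropy-integral form, and it extends to unseen tasks and to dynamical systems that are neither stable nor fully observed.

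## 1 Introduction

A pretrained transformer can solve a new prediction problem from a few examples in its prompt, with its weights held fixed [2, 3]. It therefore behaves as a learning algorithm, and pretraining is a search over such algorithms. Suppose pretraining uses $T$ sequences of length $n$. Is the effective sample size $T$, or is it $nT$?

The difficulty is that the $n$ losses in a sequence are dependent even when the examples are not, because one early example can alter every later prediction. Li et al. [1] exclude this by assuming that one of $m$ examples changes the expected loss by at most $K/m$. Their main theorem [1, Theorem 3.5] shows that empirical risk minimization (ERM) then has excess multitask learning (MTL) risk

$$
O\Big(L\varepsilon+(1+K\log n)\sqrt{\frac{\log(N/\delta)}{nT}}\Big),\tag{1}
$$

where $N$ is the size of an $\varepsilon$-cover and $L$ is the Lipschitz constant of the loss. The value of $K$ they obtain for transformers is exponential in the depth and in the norm of the attention weights. They also show that stability can fail for large weights.

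We show that the sample size $nT$ is available without stability, provided the learner may combine algorithms. Our contributions are as follows.

- **Generalization without stability (Sec 3.2).** We remove the factor $1+K\log n$ from (1), together with the assumptions of stability and of independence within a sequence. One extra term matters only when $\delta<e^{-\sqrt T}$. We also give a chaining bound that needs no stability.
- **Optimality (Sec 3.1 & 3.3).** The first bound, including its extra term, is minimax optimal. For learners that select one member of the class, the optimal factor is $\min\{1+K,\sqrt n\}$, and ERM attains it.
- **Unseen tasks and dynamics (Sec 4 & 5).** The same learner has the same rate for transfer risk and for arbitrary trajectories.

Section 2 fixes the setting and Sections 3–5 state the results. Complete proofs are in the appendix.

### 1.1 Related work

Several pretraining bounds for ICL have followed [1]. Bai et al. [4] obtain the rate $1/\sqrt T$. Zhang et al. [5] gain from the sequence length through a mixing time. Liu et al. [6] obtain $\tilde O(\sqrt{\min\{S,n\}/(nT)})$ for a context window of length $S$, which is $1/\sqrt T$ for a full window. For logarithmic loss and identically distributed trajectories, likelihood arguments avoid mixing [7, 8]. Their high-probability guarantees assume a correct model or inflate the approximation error. We treat any bounded loss and fixed, different tasks, and we bound the excess risk itself.

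Learning a prior across tasks is an established approach to meta-learning [9, 10]. For identically distributed sequences, exponential weights and the progressive mixture argument [11] give $\sqrt{\log N/(nT)}$ in expectation, and we claim no novelty for that case. This argument does not give the MTL bound, because it controls a predictor only on tasks it has not been trained on. Progressive mixtures also have suboptimal deviations [12]. Our extra confidence term is analogous to the product $\log N\log(1/\delta)$ in Kullback–Leibler aggregation [13], and it likewise comes from rare events missing from the sample.

The proof uses several known tools. The prior update is a multiscale version of Soft-Bayes [14], and cancelling martingale fluctuations against curvature follows [15, 16]. The fallback rule is from [17, 18]. Chaining of experts goes back to [19], and multiscale relative entropy appears in [20]. That bagging stabilizes arbitrary procedures is due to [21]; our version uses the entropy argument of [22]. The main new step combines these tools to carry a guarantee on held-out tasks over to the training tasks, at the cost of doubling the in-context learning rate.

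## 2 Problem Setup

*Notation.* We write $[n]=\{1,\dots,n\}$, and $c,C>0$ are absolute constants. The failure probability is $\delta\in(0,1)$, and $u=\log(1/\delta)$. The loss $\ell(y,\hat y)$ lies in $[0,1]$ and is $L$-Lipschitz in $\hat y$. All maps are assumed measurable.

**In-context learning setting.** A sequence is $\mathcal S=(x_i,y_i)_{i=1}^n$, and $\mathcal S^{(m)}$ denotes its first $m$ pairs. An algorithm $\mathrm{Alg}$ turns $\mathcal S^{(m)}$ into a predictor $f^{\mathrm{Alg}}_{\mathcal S^{(m)}}$. Its loss at position $i$ is

$$
\ell_i(\mathrm{Alg},\mathcal S)=\ell\big(y_i,f^{\mathrm{Alg}}_{\mathcal S^{(i-1)}}(x_i)\big).
$$

The tasks are fixed, unknown laws $P_1,\dots,P_T$ on sequences. The training data are independent draws $\mathcal S_t\sim P_t$, one per task. We consider two cases.

- *Independent pairs.* Each $P_t=\mathcal D_t^n$ is a product law, as in [1, Theorem 3.5]. All our lower bounds hold in this case.
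- *Arbitrary sequences.* The laws $P_t$ are unrestricted. Our main upper bound holds in this case.

For a class $\mathcal A$ of algorithms, the MTL risk and the excess MTL risk are

$$
\mathcal L(\mathrm{Alg})=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\mathbb E_{\mathcal S\sim P_t}\,\ell_i(\mathrm{Alg},\mathcal S),\qquad
R_{\rm MTL}(\mathrm{Alg})=\mathcal L(\mathrm{Alg})-\inf_{\mathrm{Alg}'\in\mathcal A}\mathcal L(\mathrm{Alg}').
$$

A *learner* maps the training data to an algorithm $\widehat{\mathrm{Alg}}$, which is not told the task behind a test prompt. The learner is *proper* if $\widehat{\mathrm{Alg}}\in\mathcal A$. ERM is the proper learner that minimizes the average of the $nT$ training losses.

We allow $\widehat{\mathrm{Alg}}$ to randomize its predictions, in which case $\ell_i$ is the mean loss. For a convex loss on a convex prediction set, the mean prediction gives a deterministic algorithm that is at least as good.

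## 3 Generalization in In-context Learning

**Definition 3.1 (Distances and covers).** Fix a known set of admissible sequences that has probability one under every $P_t$. For two algorithms let $a_i(\mathcal S)=\|f^{\mathrm{Alg}}_{\mathcal S^{(i-1)}}(x_i)-f^{\mathrm{Alg}'}_{\mathcal S^{(i-1)}}(x_i)\|_2$. With suprema over admissible sequences, set

$$
\rho(\mathrm{Alg},\mathrm{Alg}')=\sup_{\mathcal S}\frac1n\sum_i a_i(\mathcal S),\qquad
\rho_\infty(\mathrm{Alg},\mathrm{Alg}')=\sup_{\mathcal S}\max_i a_i(\mathcal S).
$$

The covering number $\mathcal N(\mathcal A,\rho,\varepsilon)$ is the least size of a subset of $\mathcal A$ that comes within distance $\varepsilon$ of every member. We assume that the covering numbers used below are finite.

### 3.1 The Cost of Algorithmic Stability

We first determine how far (1) can be improved by a proper learner.

**Assumption 3.2 ($K$-stability [1, 23]).** For every $\mathrm{Alg}\in\mathcal A$, every task $t$, and any two lists $\mathcal S,\mathcal S'$ of $m<n$ examples that differ in one example,

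$$
\big|\mathbb E_{(x,y)\sim\mathcal D_t}[\ell(y,f^{\mathrm{Alg}}_{\mathcal S}(x))-\ell(y,f^{\mathrm{Alg}}_{\mathcal S'}(x))]\big|\le K/m .
$$

**Theorem 3.3.** *Consider independent pairs and let $\kappa=\min\{1+\sqrt2K,\sqrt n\}$.*

*(a) Suppose Assumption 3.2 holds and let $N=\mathcal N(\mathcal A,\rho,\varepsilon)$. With probability at least $1-\delta$, ERM obeys*
$$R_{\rm MTL}\le4L\varepsilon+\kappa\sqrt{\frac{2\log(2N/\delta)}{nT}}.$$

*(b) For all $K\ge0$, $n,T\ge1$, $N\ge2$ and $\delta\le1/100$, there is a $K$-stable class of at most $N$ algorithms with the following property. For every proper learner there are tasks on which, with probability greater than $\delta$,*
$$R_{\rm MTL}\ge c\min\Big\{1,\kappa\sqrt{\frac{\log(N/\delta)}{nT}}\Big\}.$$

The proof is in Appendix C. The factor $\log n$ in (1) is thus unnecessary, but no proper learner avoids $K$. Without stability, proper learners gain nothing from long sequences in the worst case.

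### 3.2 Generalization Bounds without Stability

Our main result shows that an improper learner escapes this lower bound.

**Theorem 3.4.** *Let $\mathcal A$ be any class, let $\varepsilon\ge0$, and let $N=\mathcal N(\mathcal A,\rho,\varepsilon)$. For each $\delta$ there is a learner such that, for arbitrary laws $P_1,\dots,P_T$, with probability at least $1-\delta$,*

$$
R_{\rm MTL}(\widehat{\mathrm{Alg}})\le L\varepsilon+15\sqrt{\frac{\log(N/\delta)}{nT}}+\frac{6\log(1/\delta)}{T}\min\Big\{1,\sqrt{\frac{\log N}{n}}\Big\}.\tag{2}
$$

*Further, let $D$ be the $\rho_\infty$-diameter of $\mathcal A$, let $0<\varepsilon\le D/2$, and set $\mathcal J=L\int_\varepsilon^{D/2}\sqrt{\log\mathcal N(\mathcal A,\rho_\infty,v)}\,dv$. There is a learner such that, for arbitrary laws, with probability at least $1-\delta$,*

$$
R_{\rm MTL}(\widehat{\mathrm{Alg}})\le 8L\varepsilon+C\,\frac{\mathcal J+\sqrt{\log(1/\delta)}}{\sqrt{nT}}+\frac{C\log(1/\delta)}{T}\min\Big\{1,\frac{\mathcal J}{\sqrt n}\Big\}.\tag{3}
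$$

When $\delta\ge e^{-\sqrt T}$, the last term of each bound is absorbed by the preceding one. In particular, (2) becomes

$$R_{\rm MTL}(\widehat{\mathrm{Alg}})\le L\varepsilon+21\sqrt{\log(N/\delta)/(nT)}.$$

Suppose a transformer has $p$ weights in the unit ball and is $\Lambda$-Lipschitz in them. Then $\log N\le p\log(1+2\Lambda/\varepsilon)$, so depth and attention norms enter only through $p$ and $\log\Lambda$.

Bound (3) is the counterpart of the chaining bound in [1, Theorem 3.5], which assumes a stronger, pairwise form of stability. That bound is stated with $\rho$, but Remark A.9 shows that it too needs a stronger distance such as $\rho_\infty$.

**The learner.** For (2), start from uniform weights $w$ on an $\varepsilon$-cover and put $\theta=\sqrt{\log(N/\delta)/(nT)}$.

1. To process a training sequence $\mathcal S$, compute $g(b)\propto w(b)e^{-\theta\sum_i\ell_i(b,\mathcal S)}$ and replace $w$ by $(w+g)/2$.
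2. Let $\hat w$ be the expected result of processing a random subset of the tasks in random order.
3. On a test prompt, run exponential weights from the prior $\hat w$ at rate $2\theta$.
4. Keep exponential weights with a uniform prior as a fallback, for prompts on which step 3 does badly.

**Proof sketch.** On every sequence, the loss of exponential weights is bounded by a soft minimum of the total losses of the algorithms. This bound is deterministic, so dependence within a sequence plays no role. The update in step 1 controls the soft minimum, with exponential tails, on tasks not yet processed. It remains to handle the tasks that were used in training. A draw from the weights carries at most $\log N$ nats of information about the subset in step 2. Leaving out a typical task therefore moves $\hat w$ by $O(\log N/T)$ in $\chi^2$-divergence, and doubling the rate makes this an additive error. Finally, the fallback limits the loss on rare sequences. Appendix A gives the details. ∎

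**Multiple sequences per task.** Suppose each task supplies $M$ independent sequences. Treating each sequence as its own task gives (2) and (3) with $MT$ in place of $T$.

### 3.3 Minimax Optimality

**Theorem 3.5.** *Let $n,T\ge1$, $N\ge2$, $\delta\le1/100$ and $\bar u=\min\{\log(1/\delta),T\}$. There is a class of at most $N$ algorithms with the following property. For every learner there are tasks with independent pairs on which, with probability greater than $\delta$,*

$$
R_{\rm MTL}(\widehat{\mathrm{Alg}})\ge c\left[\min\Big\{1,\sqrt{\frac{\log N+\bar u}{nT}}\Big\}+\frac{\bar u}{T}\min\Big\{1,\sqrt{\frac{\log N}{n}}\Big\}\right].\tag{4}
$$

The proof is in Appendix B. For $\log(1/\delta)\le T$, this matches (2) with $\varepsilon=0$, together with the trivial bound $R_{\rm MTL}\le1$. For $\log(1/\delta)>T$, it is matched by the fallback alone, whose excess risk is always at most $\frac32\sqrt{\log N/n}$ by (7) below. Hence (4) is the minimax rate for classes of size $N$ throughout the stated range.

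## 4 Generalization on Unseen Tasks

Now let the tasks be drawn independently from a task distribution. The transfer risk $\mathcal L_{\rm TFR}$ is the expected average loss on a sequence from a new task. The excess transfer bound for ERM in [1, Theorem C.3] has order $\sqrt{\log(N/\delta)/T}$ and does not improve with $n$.

**Corollary 4.1.** *With probability at least $1-\delta$ over the tasks and the data, the learners of Theorem 3.4 satisfy (2) and (3), respectively, with $\mathcal L_{\rm TFR}(\widehat{\mathrm{Alg}})-\inf_{\mathcal A}\mathcal L_{\rm TFR}$ on the left.*

**Proof.** After averaging over the tasks, the training sequences are independent with a common law $\bar P$. Apply Theorem 3.4 with every $P_t=\bar P$. For these laws, $\mathcal L=\mathcal L_{\rm TFR}$. ∎

## 5 Extension to Arbitrary Dynamical Systems

For next-state prediction, [1, Theorem 5.4] assumes fully observed, exponentially stable dynamics with bounded noise, as well as algorithmic stability. Its bound diverges as the contraction rate approaches one.

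**Corollary 5.1.** *Suppose the tasks produce independent admissible trajectories $(x_0,\dots,x_n)$ with arbitrary laws, and the goal is to predict each observation from the preceding ones. Then (2) and (3) hold unchanged.*

**Proof.** Apply Theorem 3.4 to the sequences $(x_{i-1},x_i)_{i=1}^n$. ∎

This covers systems that do not mix. It also covers partial observations, a case raised as an open question in [1].

## 6 Conclusions

We determined the minimax excess MTL risk of algorithm learning in terms of the size of the class, for both proper and unrestricted learners. A learner that selects one algorithm needs a condition such as stability to benefit from all $nT$ examples. A learner that combines algorithms inside the prompt does not.

These results are statistical. Our learner uses $\delta$ and a cover of the class, and it is not computationally efficient for large models. We leave open whether a small ensemble or a tractable test-time update achieves the same rate.

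## References

1. Y. Li, M. E. Ildiz, D. Papailiopoulos, S. Oymak. Transformers as algorithms: Generalization and stability in in-context learning. ICML 2023; arXiv:2301.07067.
2. T. Brown et al. Language models are few-shot learners. NeurIPS 2020.
3. S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS 2022.
4. Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians. NeurIPS 2023.
5. Y. Zhang, F. Zhang, Z. Yang, Z. Wang. What and how does in-context learning learn? arXiv:2305.19420.
6. S. Liu, Z. Cai, G. Chen, X. Li. Towards better understanding of in-context learning ability from in-context uncertainty quantification. arXiv:2405.15115.
7. D. Foster, A. Block, D. Misra. Is behavior cloning all you need? NeurIPS 2024.
8. Y. Xu, Y. Yuan, R. Zhan. Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316.
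9. M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS 2019.
10. C. Riou, P. Alquier, B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level. arXiv:2302.11709.
11. Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.
12. J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS 2007.
13. S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
14. L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT 2017.
15. O. Wintenberger. Optimal learning with Bernstein online aggregation. Mach. Learn., 2017.
16. D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. Preprint, 2023.
17. E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Mach. Learn., 2008.
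18. A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NeurIPS 2014.
19. N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. Ann. Statist., 1999.
20. A. Asadi, E. Abbe. Chaining meets chain rule. JMLR, 2020.
21. J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600.
22. R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. SIAM J. Discrete Math., 2014.
23. O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

## Organization of the Appendix

- Appendix A proves Theorem 3.4.
- Appendix B proves the minimax lower bound, Theorem 3.5.
- Appendix C proves Theorem 3.3 on proper learners.

## A Proof of Theorem 3.4

### A.1 A bound for hierarchies of algorithms

Both (2) and (3) follow from one statement. For (2) alone, one may take $J=1$ throughout.

**Definition A.1.** A *hierarchy* consists of a finite set $\mathcal B\subseteq\mathcal A$, maps $\Pi_0,\dots,\Pi_J:\mathcal B\to\mathcal A$, numbers $r_j,d_j>0$ for $j\in[J]$, and a probability vector $w^0$ on $\mathcal B$. The nonempty fibers of $\Pi_j$ are called *level-$j$ cells*. We require the following.

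- $\Pi_0$ is constant, $\Pi_J$ is the identity, and $\Pi_jb$ determines $\Pi_{j-1}b$.
- $|\ell_i(\Pi_jb,\mathcal S)-\ell_i(\Pi_{j-1}b,\mathcal S)|\le r_j$ for all $b,i,j$ and admissible $\mathcal S$.
- Every level-$j$ cell has $w^0$-mass at least $e^{-d_j}$. In particular, there are at most $e^{d_j}$ such cells.

**Theorem A.2.** *Given a hierarchy, put*
$$
\eta=\sum_jr_j\sqrt{\frac{d_j+u}{T}},\qquad \zeta=\sqrt{\frac uT},\qquad \Gamma=\sum_jr_j\sqrt{d_j},\qquad B_0=\min\{\sqrt n,\tfrac32\Gamma\}.
$$
*There is a learner such that, for arbitrary $P_1,\dots,P_T$, with probability at least $1-\delta$,*
$$
\sqrt n\,\big(\mathcal L(\widehat{\mathrm{Alg}})-\min_{b\in\mathcal B}\mathcal L(b)\big)\le9\eta+6\zeta+4B_0u/T .
$$

We write $Z(\mathrm{Alg},\mathcal S)=n^{-1/2}\sum_i\ell_i(\mathrm{Alg},\mathcal S)$ and $z_{\mathcal S}=(Z(b,\mathcal S))_{b\in\mathcal B}$. For a probability vector $w$ on $\mathcal B$, let $w_j$ be the induced law on level-$j$ cells, and let $w_j(b)$ be the mass of the cell containing $b$.

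For strictly positive $w$, positive weights $\alpha=(\alpha_j)_{j\in[J]}$ and $z\in\mathbb R^{\mathcal B}$, define

$$
\mathrm{KL}_\alpha(\nu\|w)=\sum_j\alpha_j\mathrm{KL}(\nu_j\|w_j),\qquad
\Psi_\alpha(w,z)=\min_\nu\{\langle\nu,z\rangle+\mathrm{KL}_\alpha(\nu\|w)\},
$$

where $\nu$ ranges over probability vectors. The objective is strictly convex, and we denote its minimizer by $G_\alpha(w,z)$. By joint convexity of KL, the function $\Psi_\alpha$ is convex in $w$. With $\bar\alpha=\sum_j\alpha_j$, the definition also gives

$$
w\ge qw'\ \text{coordinatewise}\quad\Longrightarrow\quad\Psi_\alpha(w,z)\le\Psi_\alpha(w',z)+\bar\alpha\log(1/q).\tag{5}
$$

**Lemma A.3.** *The vector $g=G_\alpha(w,z)$ is strictly positive, and for every $b\in\mathcal B$,*
$$
\Psi_\alpha(w,z)-z(b)=\sum_j\alpha_j\log\frac{g_j(b)}{w_j(b)}.\tag{6}
$$

**Proof.** If $g$ had a zero coordinate, then moving toward $w$ would give the level-$J$ term slope $-\infty$. The other terms have slopes bounded above, by convexity. Hence $g>0$. The Lagrange condition then says that $z(b)+\sum_j\alpha_j\log(g_j(b)/w_j(b))$ does not depend on $b$. Its mean under $g$ is $\Psi_\alpha(w,z)$. ∎

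### A.2 Combining algorithms inside a prompt

Define the algorithm $\mathrm{Mix}_\alpha(w)$ as follows. Start with $v^1=w$. At position $i$, follow an algorithm $b\sim v^i$. Once $y_i$ appears in the prompt, set $v^{i+1}=G_\alpha(v^i,z^i)$, where $z^i(b)=\ell_i(b,\mathcal S)/\sqrt n$.

**Lemma A.4.** *For every admissible $\mathcal S$,*
$$Z(\mathrm{Mix}_\alpha(w),\mathcal S)\le\Psi_\alpha(w,z_{\mathcal S})+\sum_j\frac{r_j^2}{2\alpha_j}.$$

**Proof.** Telescoping along $\Pi_0b,\dots,\Pi_Jb$ writes $z^i$ as a constant plus $J$ functions. The $j$th function is constant on level-$j$ cells and has absolute value at most $r_j/\sqrt n$. Fix $\nu$ and let $s_j=\|\nu_j-v^i_j\|_1$. Pinsker's inequality gives

$$
\langle\nu-v^i,z^i\rangle+\mathrm{KL}_\alpha(\nu\|v^i)\ge\sum_j\Big(-\frac{r_js_j}{\sqrt n}+\frac{\alpha_js_j^2}2\Big)\ge-\sum_j\frac{r_j^2}{2n\alpha_j}.
$$

Therefore $\langle v^i,z^i\rangle\le\Psi_\alpha(v^i,z^i)+\sum_jr_j^2/(2n\alpha_j)$. Averaging (6) over $b\sim\nu$ shows that, for every $\nu$,

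$$
\Psi_\alpha(v^i,z^i)=\langle\nu,z^i\rangle+\mathrm{KL}_\alpha(\nu\|v^i)-\mathrm{KL}_\alpha(\nu\|v^{i+1}).
$$

Sum over $i$, drop the final divergence, and minimize over $\nu$. ∎

The next lemma is the asymmetric Prod rule of [17, 18].

**Lemma A.5.** *For algorithms $A,A'$ and $\zeta>0$, there is an algorithm $\mathrm{Guard}_\zeta(A,A')$ such that, on every sequence,*
$$Z(\mathrm{Guard}_\zeta(A,A'))\le2\zeta+\min\{Z(A),\,Z(A')+1/\zeta\}.$$

**Proof.** Let $\xi_i=(\ell_i(A)-\ell_i(A'))/(2\sqrt n)$, $a_1=\zeta$ and $a_{i+1}=a_i(1+\xi_i)$. At position $i$, follow $A'$ with probability $p_i=a_i/(1+a_i)$, and follow $A$ otherwise. Since $1+a_{i+1}=(1+a_i)(1+p_i\xi_i)$,

$$
2\log(1+a_{n+1})\le2\zeta+2\sum_ip_i\xi_i=2\zeta+Z(A)-Z(\mathrm{Guard}_\zeta(A,A')).
$$

The left side is nonnegative, which gives the first bound. Next, $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$, and $\sum_i\xi_i^2\le\frac14$. So the left side is also at least $2\log\zeta+Z(A)-Z(A')-\frac12$. The second bound follows because $2\log x+\frac12\le x$ for all $x>0$. ∎

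### A.3 The learner

From now on, set

$$
\alpha_j=r_j\sqrt{\frac T{d_j+u}},\qquad\beta_j=\frac{r_j}{\sqrt{d_j}},\qquad\Delta=\sum_j\alpha_jd_j .
$$

These choices give $\sum_jr_j^2/\alpha_j=\eta$ and $\Delta+\bar\alpha u=T\eta$.

For an ordered list $I$ of distinct tasks, let $w^I$ be obtained from $w^0$ by applying, for each $t\in I$ in turn,

$$w\leftarrow\tfrac12\big(w+G_\alpha(w,z_{\mathcal S_t})\big).$$

Let $\mathbb Q$ be the following law on lists. Draw $p$ uniformly from $[0,\frac12]$, include each task independently with probability $p$, and order the included tasks uniformly at random. Let $\mathbb Q_t$ be the same construction on $[T]\setminus\{t\}$. Define

$$
\hat w=\mathbb E_{I\sim\mathbb Q}\,w^I,\qquad \hat w^{-t}=\mathbb E_{I\sim\mathbb Q_t}\,w^I,\qquad
\widehat{\mathrm{Alg}}=\mathrm{Guard}_\zeta\big(\mathrm{Mix}_{\alpha/2}(\hat w),\,\mathrm{Mix}_\beta(w^0)\big).
$$

The vectors $\hat w^{-t}$ are used only in the analysis.

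Taking $\nu$ to be the point mass at $b$ gives $\Psi_\beta(w^0,z)\le z(b)+\Gamma$. By Lemma A.4 and $0\le Z\le\sqrt n$, the fallback therefore satisfies

$$
Z(\mathrm{Mix}_\beta(w^0),\mathcal S)\le z_{\mathcal S}(b)+B_0\qquad\text{for all }b\in\mathcal B.\tag{7}
$$

### A.4 Analysis of the learned prior

The first lemma is what lets us evaluate on the training tasks.

**Lemma A.6 (Leaving out one task).** *For any training data there are numbers $\tau_t\ge0$ with $\sum_t\tau_t\le\Delta$ such that, for all $t$ and $z$,*
$$\Psi_{\alpha/2}(\hat w,z)\le\Psi_\alpha(\hat w^{-t},z)+\tau_t .$$

**Proof.** Fix $p\le\frac12$, a level $j$, and a cell at that level. Let $F(I)\in(0,1]$ be the $w^I$-mass of the cell, and let $\mu=\mathbb EF(I)$ for this value of $p$. Tilt the law of $I$ by the density $F/\mu$, and let $q_t$ be the tilted probability that $t\in I$.

The density is at most $1/\mu$, so the tilted law has relative entropy at most $\log(1/\mu)$. Under the original law the inclusion indicators are independent. Data processing, superadditivity of KL with respect to a product law, and Pinsker's inequality give

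$$2\sum_t(q_t-p)^2\le\log(1/\mu).$$

Since $\mathbb E[F\mid t\notin I]/\mu=(1-q_t)/(1-p)$, we obtain

$$
\sum_t\mu\Big(\frac{\mathbb E[F\mid t\notin I]}{\mu}-1\Big)^2=\mu\sum_t\frac{(q_t-p)^2}{(1-p)^2}\le2\mu\log(1/\mu).
$$

Summing over the level-$j$ cells makes the right side twice an entropy, which is at most $2d_j$. Averaging over $p$ and using joint convexity of $\chi^2$ yields

$$\sum_t\chi^2(\hat w^{-t}_j\|\hat w_j)\le2d_j .$$

Now use the variational inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|w)+\log\mathbb E_we^f$. For every $\nu$ it gives

$$
\mathrm{KL}(\nu_j\|\hat w_j)=\mathrm{KL}(\nu_j\|\hat w_j^{-t})+\mathbb E_{\nu_j}\log\frac{\hat w^{-t}_j}{\hat w_j}\le2\,\mathrm{KL}(\nu_j\|\hat w^{-t}_j)+\log\big(1+\chi^2(\hat w^{-t}_j\|\hat w_j)\big).
$$

Multiply by $\alpha_j/2$, sum over $j$, add $\langle\nu,z\rangle$, and minimize over $\nu$. The claim follows with $\tau_t=\frac12\sum_j\alpha_j\chi^2(\hat w^{-t}_j\|\hat w_j)$. ∎

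The fallback truncates the loss, and truncation destroys convexity. Jensen's inequality still holds after a shift of the truncation level.

**Lemma A.7.** *Fix $z,b$ and let $X(w)=\Psi_\alpha(w,z)-z(b)$. Let $w$ be a random strictly positive probability vector taking finitely many values. For every real $B$,*
$$\min\{X(\mathbb Ew),B-\bar\alpha\}\le\mathbb E\min\{X(w),B\}.$$

**Proof.** Let $q=\mathbb P(X(w)\le B)$. The case $q=0$ is immediate. Otherwise put $\bar x=\mathbb E[X(w)\mid X(w)\le B]$, so that the right side equals $B-q(B-\bar x)$. If $q(B-\bar x)\le\bar\alpha$, we are done.

In the remaining case, use $\mathbb Ew\ge q\,\mathbb E[w\mid X(w)\le B]$. By (5) and convexity,

$$
X(\mathbb Ew)\le\bar x+\bar\alpha\log\frac1q\le\bar x+\bar\alpha\frac{1-q}q\le\bar x+(1-q)(B-\bar x)=B-q(B-\bar x).\qquad∎
$$

Fix a minimizer $b$ of $\mathcal L$ over $\mathcal B$, and set $B=B_0+1/\zeta+\bar\alpha$. For $t\notin I$ define

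$$
h(I,t)=\mathbb E_{\mathcal S\sim P_t}\min\{\Psi_\alpha(w^I,z_{\mathcal S})-z_{\mathcal S}(b),\,B\},
$$

where $\mathcal S$ is a fresh sequence. This is a function of the training sequences indexed by $I$.

**Lemma A.8.** *For every fixed list $(t_1,\dots,t_m)$ of distinct tasks, the sum $H=\sum_{k=1}^mh((t_1,\dots,t_{k-1}),t_k)$ satisfies*
$$\mathbb E\exp\Big(\frac{H-2\Delta}{2(\bar\alpha+B)}\Big)\le1 .$$

**Proof.** *Step 1: a deterministic bound.* Let $w^k$ be the vector after $k$ updates. Put

$$g^k=G_\alpha(w^{k-1},z_{\mathcal S_{t_k}}),\qquad X_k=\Psi_\alpha(w^{k-1},z_{\mathcal S_{t_k}})-z_{\mathcal S_{t_k}}(b).$$

The function $\varphi(s)=\log\frac{1+e^s}2$ is convex and increasing. By (6) and Jensen's inequality,

$$
\bar\alpha\,\varphi(X_k/\bar\alpha)\le\sum_j\alpha_j\,\varphi\Big(\log\frac{g^k_j(b)}{w^{k-1}_j(b)}\Big)=\sum_j\alpha_j\log\frac{w_j^k(b)}{w_j^{k-1}(b)}.
$$

Summed over $k$, the right side telescopes to at most $\Delta$. With $s_k=\min\{X_k,B\}/\bar\alpha$, it follows that

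$$\sum_k\varphi(s_k)\le\Delta/\bar\alpha.\tag{8}$$

*Step 2: a scalar inequality.* Let $\lambda=\bar\alpha/(\bar\alpha+B)$. We claim that

$$e^{-\lambda\varphi(s)}\le1-\lambda s/2\qquad\text{for all }s\le B/\bar\alpha.\tag{9}$$

Write $v=s/2$, so that $\varphi(s)=v+\log\cosh v$ and $\lambda(1+2v)\le1$. The claim says that $f(v)=\lambda v+\lambda\log\cosh v+\log(1-\lambda v)$ is nonnegative. We have $f(0)=0$ and

$$
f'(v)=\lambda\Big(\tanh v-\frac{\lambda v}{1-\lambda v}\Big),\qquad|\tanh v|\ge\frac{|v|}{1+|v|}\ge\frac{\lambda|v|}{1-\lambda v}.
$$

The last inequality uses $\lambda(1+2v)\le1$ for $v>0$, and $\lambda\le1$ for $v<0$. Thus $vf'(v)\ge0$, which proves (9).

*Step 3: a supermartingale.* Let $\mathbb E_{k-1}$ denote expectation given $\mathcal S_{t_1},\dots,\mathcal S_{t_{k-1}}$. By independence, $\bar\alpha\,\mathbb E_{k-1}s_k$ is the $k$th term of $H$. By (9),

$$\mathbb E_{k-1}e^{-\lambda\varphi(s_k)}\le\exp(-\lambda\,\mathbb E_{k-1}s_k/2).$$

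Iterating gives $\mathbb E\exp\big(\lambda H/(2\bar\alpha)-\lambda\sum_k\varphi(s_k)\big)\le1$. Substituting (8) completes the proof. ∎

### A.5 Completing the proofs

**Proof of Theorem A.2.** Fix a task $t$ and an admissible $\mathcal S$, and write $z=z_{\mathcal S}$. Lemmas A.4–A.6 and (7) give the first inequality below, and Lemma A.7 gives the second:

$$
\begin{aligned}
Z(\widehat{\mathrm{Alg}},\mathcal S)-z(b)&\le2\zeta+\eta+\tau_t+\min\{\Psi_\alpha(\hat w^{-t},z)-z(b),\,B-\bar\alpha\}\\
&\le2\zeta+\eta+\tau_t+\mathbb E_{I\sim\mathbb Q_t}\min\{\Psi_\alpha(w^I,z)-z(b),\,B\}.
\end{aligned}
$$

Integrate over $\mathcal S\sim P_t$ and average over $t$:

$$
\sqrt n\,(\mathcal L(\widehat{\mathrm{Alg}})-\mathcal L(b))\le2\zeta+\eta+\frac\Delta T+\frac1T\sum_t\mathbb E_{I\sim\mathbb Q_t}h(I,t).\tag{10}
$$

Let $t$ be uniform, let $I\sim\mathbb Q_t$, and let $m\sim\mathrm{Bin}(T,\frac12)$. The integral formula for binomial tails gives

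$$
\mathbb P(|I|=k-1)=2\int_0^{1/2}\binom{T-1}{k-1}p^{k-1}(1-p)^{T-k}\,dp=\frac2T\,\mathbb P(m\ge k).
$$

Given $|I|=k-1$, the list $(I,t)$ is uniform among lists of $k$ distinct tasks. The last term of (10) therefore equals $\frac2T\bar H$, where $\bar H$ is the average of $H$ over a uniformly random list of random length $m$, with the training data held fixed.

By Jensen's inequality, the bound of Lemma A.8 also holds for $\bar H$. Markov's inequality then gives $\bar H\le2\Delta+2(\bar\alpha+B)u$ with probability at least $1-\delta$. On this event, the right side of (10) is at most

$$
2\zeta+\eta+\frac{5\Delta+8\bar\alpha u}T+\frac{4u}{\zeta T}+\frac{4B_0u}T\le9\eta+6\zeta+\frac{4B_0u}T.\qquad∎
$$

**Proof of (2).** Let $\mathcal B$ be an $\varepsilon$-cover of size $N$. Then $\min_{\mathcal B}\mathcal L\le\inf_{\mathcal A}\mathcal L+L\varepsilon$. If $N=1$, return the only member of $\mathcal B$. Otherwise apply Theorem A.2 with $J=1$, $r_1=1$, $d_1=\log N$ and uniform $w^0$. Here $\zeta\le\eta=\sqrt{\log(N/\delta)/T}$ and $\Gamma=\sqrt{\log N}$. ∎

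**Proof of (3).** Let $a=\min\{1,LD\}$ and $\varepsilon_j=2^{-j-1}a/L$. If $\varepsilon_1<2\varepsilon$, every member of $\mathcal A$ has excess risk at most $a<8L\varepsilon$, and we are done. Otherwise let $J$ be the largest index with $\varepsilon_J\ge2\varepsilon$.

Take minimal $\varepsilon_j$-covers $\mathcal A_j$ in $\rho_\infty$, of sizes $N_j$, and set $\mathcal B=\mathcal A_J$. Restricting to $\mathcal B$ costs at most $L\varepsilon_J<4L\varepsilon$. For $j\ge2$, let $\Pi_{j-1}b$ be the point of $\mathcal A_{j-1}$ nearest to $\Pi_jb$, with a fixed rule for ties. Let $\Pi_0$ be any constant map. We may then take

$$r_j=4L\varepsilon_j=2^{1-j}a,\qquad d_j=\log N_j+j\log2,\qquad w^0\propto\sum_j2^{-j}\mu^j,$$

where $\mu^j$ is a probability vector giving equal mass to all level-$j$ cells.

Since $\varepsilon_1\le D/4$, we have $N_1\ge2$. Also $\sum_j2^{1-j}\sqrt j\le3$. Hence

$$
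\Gamma\le4\sum_jr_j\sqrt{\log N_j}\le32L\sum_j\int_{\varepsilon_j/2}^{\varepsilon_j}\sqrt{\log\mathcal N(\mathcal A,\rho_\infty,v)}\,dv\le32\mathcal J .
$$

Finally $\sum_jr_j\le2$, so $\eta\le(\Gamma+2\sqrt u)/\sqrt T$. Theorem A.2 now gives (3). ∎

**Remark A.9.** Read with the averaged distance $\rho$, the chaining bound for ERM in [1] can fail. Take $T=1$, absolute loss, and independent Bernoulli$(1/4)$ labels. Let the algorithms output fixed binary strings with at most $k=\lfloor n^{3/4}\rfloor$ ones. They ignore the examples, so both stability conditions of [1] hold for every $K>0$. With probability tending to one, ERM selects $k$ ones and has excess risk $k/(2n)\asymp n^{-1/4}$. However, the $\rho$-diameter is $2k/n$ and the logarithm of the class size is at most $k\log(n+1)$. For fixed $\delta$, the entropy-integral bound would therefore be $\tilde O(n^{-3/8})$.

## B Proof of Theorem 3.5

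All our lower bounds use labels in $\{\pm1\}$, predictions in $[-1,1]$, and the loss $|y-\hat y|/2=(1-y\hat y)/2$. This loss is affine in $\hat y$, so a randomized prediction may be replaced by its mean. Put $k_0=\lfloor\log_2N\rfloor$.

For $\sigma\in\{\pm1\}^k$ and $\gamma\le\frac14$, let $Q_\sigma$ be the law of $(j,s)$, where $j$ is uniform on $[k]$ and $s\in\{\pm1\}$ has conditional mean $\gamma\sigma_j$. If $\sigma,\sigma'$ differ in one coordinate, then

$$\mathrm{KL}(Q_\sigma\|Q_{\sigma'})=\frac\gamma k\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}k.$$

We use three elementary facts. The first two concern $M$ independent draws from $Q_\sigma$.

- **(F1)** If $\sigma$ is uniform and $M\gamma^2\le k/8$, then every statistic $\hat s\in[-1,1]$ has $\mathbb E[\sigma_j\hat s]\le\sqrt3/4<\frac12$ for each $j$. This follows from Pinsker's inequality after conditioning on the other coordinates of $\sigma$.
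- **(F2)** If $k=1$ and $M\gamma^2\le u/16$, then every test of $\sigma$ errs, for some $\sigma$, with probability at least $\frac14e^{-3u/16}>\delta$. This follows from the Bretagnolle–Huber inequality, by which the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$.
- **(F3)** A random variable in $[0,a]$ with mean at least $a/4$ is at least $a/8$ with probability at least $1/7$.

We prove three lower bounds. The largest of them is at least a constant multiple of the bracket in (4).

**Step 1: the complexity term.** Let every task draw $(x,y)\sim Q_\sigma$. Let $\mathcal A$ consist of the predictors $x\mapsto\omega_x$ for $\omega\in\{\pm1\}^k$, which ignore the prompt. The excess risk of any algorithm is

$$\frac\gamma{2n}\sum_i\mathbb E[1-\sigma_{x_i}\hat y_i]\in[0,\gamma].\tag{11}$$

Take $k=k_0$, $\gamma=\frac14\min\{1,\sqrt{k/(nT)}\}$ and uniform $\sigma$. Each prediction uses at most $2nT$ labeled examples, so (11) has mean at least $\gamma/4$ by (F1). By (F3), for some $\sigma$ it is at least $\gamma/8$ with probability at least $1/7$.

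**Step 2: the usual confidence term.** Use the same construction with $k=1$ and $\gamma=\frac14\sqrt{\bar u/(nT)}$. Since $n\gamma^2\le1/16$, (F1) shows that a fixed algorithm has excess risk below $\gamma/4$ for at most one value of $\sigma$. A learner thus defines a test from the $nT$ training examples. By (F2), for some $\sigma$ the excess risk is at least $\gamma/4$ with probability greater than $\delta$.

**Step 3: the product term.** For $n=1$ this follows from Step 2, so assume $n\ge2$. Set

$$k=k_0,\qquad\gamma=\tfrac14\min\{1,\sqrt{k/n}\},\qquad p=\frac{\bar u}{4nT},$$

and let $W$ be a large integer. Draw $\sigma\in\{\pm1\}^k$ and *keys* $g_1,\dots,g_T\in\{\pm1\}^W$ independently and uniformly. Given these, task $t$ generates independent examples as follows.

- With probability $p$, the input is the key $g_t$ and the label is uniform.
- Otherwise the example is *regular*. Draw $(j,s)\sim Q_\sigma$ and an independent uniform $v\in[W]$. The input is $(j,v)$ and the label is $s\,g_t(v)$.

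For $\omega\in\{\pm1\}^k$, the algorithm $A_\omega$ predicts $\omega_jg(v)$ on a regular query $(j,v)$ if its prompt contains a key, where $g$ is the first such key. In all other cases it predicts $0$.

Draw a uniform task $t$, a uniform position $i$, and a fresh sequence from that task. Let $F_1$ be the event that the query is regular and an earlier example is a key. Let $F_0$ be the event that the query is regular and no earlier example is a key. Since $np\le\frac14$,

$$
q:=\mathbb P(F_1)=\frac{1-p}n\sum_{i=1}^n\big(1-(1-p)^{i-1}\big)\ge\frac{3(n-1)p}{16}\ge\frac{\bar u}{50T}.
$$

Comparison with $A_\sigma$ gives $R_{\rm MTL}(\widehat{\mathrm{Alg}})\ge U-V$, where

$$
U=\frac\gamma2\,\mathbb E_{\rm test}\big[\mathbf 1_{F_1}(1-\sigma_jg_t(v)\hat y)\big]\in[0,\gamma q],\qquad V=\frac\gamma2\,\mathbb E_{\rm test}\big[\mathbf 1_{F_0}\,\sigma_jg_t(v)\hat y\big].
$$

Let $\mathcal E$ be the event that no training example is a key. It is independent of $\sigma$ and the keys, and $\mathbb P(\mathcal E)\ge e^{-2pnT}\ge\sqrt\delta$. We now condition on $\mathcal E$.

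*The term $U$.* Condition further on $t$, $i$, $g_t$, the positions of keys, all the coordinates $v$, and the query. With probability at least $1-Tn^2/W$, no training sequence repeats a value of $v$. In that case the labels of the tasks other than $t$ are independent uniform signs, because their keys are uniform and unobserved. The remaining information about $\sigma$ consists of at most $2n$ draws from $Q_\sigma$. By (F1), for large $W$,

$$\mathbb E[U\mid\mathcal E]\ge\frac{\gamma q}2\Big(1-\frac{\sqrt3}4-\frac{Tn^2}W\Big)\ge\frac{\gamma q}4 .$$

By (F3), $\mathbb P(U\ge\gamma q/8\mid\mathcal E)\ge1/7$.

*The term $V$.* Condition instead on $\sigma$, the training data, the learned algorithm, $t$, the earlier examples of a key-free prompt, and $j$. All but at most $2n$ coordinates of $g_t$ remain independent uniform signs, while $\hat y$ is a fixed function of $v$. Hence

$$\mathbb E\Big|\frac1W\sum_vg_t(v)\hat y(v)\Big|\le\frac{2n}W+\frac1{\sqrt W}.$$

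The same bound holds for $\mathbb E[|V|\mid\mathcal E]$. For large $W$, chosen independently of the learner, Markov's inequality gives $\mathbb P(|V|>\gamma q/16\mid\mathcal E)\le1/56$.

Combining the two estimates,

$$\mathbb P\big(R_{\rm MTL}\ge\gamma q/16\big)\ge\sqrt\delta\,\big(\tfrac17-\tfrac1{56}\big)=\sqrt\delta/8>\delta .$$

This inequality therefore holds for some fixed $\sigma,g_1,\dots,g_T$. Since $\gamma q\ge c\,\frac{\bar u}T\min\{1,\sqrt{\log N/n}\}$, the proof is complete. ∎

## C Proof of Theorem 3.3

**Part (a).** We use the martingale of [1] and keep track of how its increments depend on the position. Fix an algorithm and a task, and reveal the examples one at a time. Given the past, example $i$ changes its own loss by at most $1$. For $m\ge i$, it changes the conditional mean of the loss at position $m+1$ by at most $K/m$.

The $i$th Doob increment of the average loss therefore lies in an interval of length $(1+Kh_i)/n$, where $h_i=\sum_{m=i}^{n-1}1/m$. Moreover,

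$$
\sum_{i=1}^nh_i^2=\sum_{m,m'=1}^{n-1}\frac{\min\{m,m'\}}{mm'}=\sum_{m=1}^{n-1}\frac{2m-1}m\le2n .
$$

By the triangle inequality, the squared interval lengths sum to at most $(1+\sqrt2K)^2/n$. Alternatively, each task's average loss lies in $[0,1]$. Applying the Azuma–Hoeffding inequality with the better of these two bounds, the empirical risk $\widehat{\mathcal L}$ obeys

$$\mathbb P(|\widehat{\mathcal L}-\mathcal L|\ge s)\le2e^{-2nTs^2/\kappa^2}.$$

A union bound over an $\varepsilon$-cover gives $\sup_{\mathcal A}|\widehat{\mathcal L}-\mathcal L|\le2L\varepsilon+\kappa\sqrt{\log(2N/\delta)/(2nT)}$ with probability at least $1-\delta$. The excess risk of ERM is at most twice this quantity.

**Part (b).** We use the notation of Appendix B. Take $k=k_0$ if $k_0\ge u$, and $k=1$ otherwise. Put

$$\gamma=\tfrac14\min\big\{1,\sqrt{\max\{k_0,u\}/(nT)}\big\}.$$

Let $d(\omega,\sigma)$ be the fraction of coordinates in which $\omega$ and $\sigma$ differ. For every estimator $\hat\omega$ based on $nT$ draws from $Q_\sigma$, there is a $\sigma$ with

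$$\mathbb P\big(d(\hat\omega,\sigma)\ge1/8\big)>\delta.\tag{12}$$

This follows from (F1) and (F3) in the first case, and from (F2) in the second.

The class in Step 1 of Appendix B is $0$-stable, and its member $\omega$ has excess risk $\gamma\,d(\omega,\sigma)$. This proves the claim when $K\le1$ or $n=1$.

Otherwise, let every task have inputs $(j,s)\sim Q_\sigma$ and the constant label $1$. Put $a=\min\{K,\sqrt n/8,1/(4\gamma)\}$. After $m<n$ examples, the algorithm $A_\omega$ predicts

$$\operatorname{clip}\Big(\frac an\sum_{i\le m}\omega_{j_i}s_i\Big),$$

where clip is the projection onto $[-1,1]$. Replacing one example changes the loss by at most $a/n\le K/m$, so this class is $K$-stable.

The summands are independent signs with mean $\mu=\gamma(1-2d(\omega,\sigma))$. Let $\phi_m(\mu)$ be the expected prediction. For $m\ge1$, let $Y$ be a sum of $m-1$ such signs. If $|\mu|\le\gamma$, then

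$$\frac an\,\mathbb E(|Y|+1)\le\frac an(n\gamma+2\sqrt n)\le\frac12.$$

Differentiating in $\mu$ and applying Markov's inequality gives

$$
\phi_m'(\mu)=\frac m2\,\mathbb E\Big[\operatorname{clip}\frac{a(Y+1)}n-\operatorname{clip}\frac{a(Y-1)}n\Big]\ge\frac{ma}n\,\mathbb P\big(a(|Y|+1)\le n\big)\ge\frac{ma}{2n}.
$$

The risk is $\frac12\big(1-\frac1n\sum_{m<n}\phi_m(\mu)\big)$, so it decreases in $\mu$ at rate at least $a(n-1)/(8n)\ge a/16$. Hence $R_{\rm MTL}(A_\omega)\ge a\gamma\,d(\omega,\sigma)/8$.

By (12), every proper learner has, for some $\sigma$, excess risk at least $a\gamma/64$ with probability greater than $\delta$. Finally, since $K>1$ and $\kappa\ge1$,

$$a\gamma\ge\min\Big\{\frac{\kappa\gamma}8,\frac14\Big\}\ge c\min\Big\{1,\kappa\sqrt{\frac{\log(N/\delta)}{nT}}\Big\}.\qquad∎$$
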